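# A Short Convergence Proof for Distributed Active State Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In this paper, we give a short, elementary proof of the convergence theorem of Freundlich, Lee, and Zavlanos for distributed active state estimation. In their algorithm, sensors solve a problem with Linear Matrix Inequality (LMI) constraints by random approximate projections, while a consensus filter with invertible information matrices is still computing the data of those constraints. Assuming a locally Lipschitz information model and gradient, i.i.d. sampling that can select every constraint, doubly stochastic and uniformly connected communication, and square summable but nonsummable step sizes, we show that all sensors converge almost surely to one optimal point. The proof rests on a single inequality that holds along every sample path. It needs no estimate of gradient errors, no eigenvalue perturbation theory, and no martingale theorem. Two of the original hypotheses, a global error bound and a condition on critical points, turn out to be unnecessary.

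## I. Introduction

In this paper, we revisit the method of Freundlich, Lee, and Zavlanos [1] for steering mobile sensors that must estimate hidden states to a prescribed accuracy. In each planning round the sensors solve a semidefinite program. They average their iterates, take an objective step, and then step toward one randomly chosen LMI. The LMI coefficients come from an Information Consensus Filter (ICF) that runs at the same time, so each sensor works with slightly wrong constraints. The main result [1, Theorem IV.5] is that the iterates nevertheless converge almost surely (a.s.) to a common solution of the exact problem.

The proof in [1] uses nine lemmas, supported by five propositions and four corollaries. Its longest part concerns the summability of the errors in the *gradients* of the constraint violations. This is delicate because those gradients are built from the normalized positive part of a matrix. For small $t>0$, the matrices $\mathrm{diag}(t,-t)$ and $\mathrm{diag}(-t,t)$ are close, but their normalized positive parts are $\sqrt2$ apart. To deal with this, [1] uses measure-zero arguments and differentiability of eigenvectors. It then applies the Robbins–Siegmund supermartingale theorem twice, together with a weighted summability estimate for the network disagreement.

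The feasibility step is due to Polyak [2]. It was randomized in [3], applied to LMIs in [4], and combined with objective steps by Nedić [5]. The closest distributed analyses, all for exact constraints, are those of Lee and Zavlanos [6], You, Tempo, and Xie [7], and Xie, You, Song, and Wu [8]. The shortest that we know is [8]. Like ours, it exploits a common linear objective and uses only consensus under vanishing perturbations. It takes its descent estimate from the argument of [7], tracks projections onto the feasible set and their network averages, and invokes the supermartingale theorem. Among later works, [9] allows noisy objective gradients and [10] obtains rates for centralized methods. Both take Polyak steps on exactly known constraints and assume a global error bound. We know of no proof of the theorem of [1] other than the original one.

**Contributions:** We prove the full theorem of [1], without its error bound and critical point hypotheses. Three observations shorten the argument.

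1. A sensor's feasibility step can be analyzed with respect to its *own* constraint, which every truly feasible point nearly satisfies. Only errors in constraint *values* then appear, and gradients for different data are never compared.
2. The origin is strictly feasible. This gives an explicit penalty function that measures infeasibility and suboptimality together, so we need no projected or averaged auxiliary iterates.
3. The resulting inequality holds for all sample paths and all optimal points at once. One expectation shows that its error term is a.s. summable, and the rest of the proof is deterministic.

The individual tools are classical. The first observation is the idea behind $\epsilon$-subgradient methods [11]. Contraction toward a Slater point is Robinson's device [12], and exact penalties are used for incremental constraint handling in [13]. The comparison of a sampled violation with the largest one is from [5], and our estimate for the objective step is the standard one, as in [10, Lemma 4.3]. The consensus argument goes back at least to [14], and the last step is the quasi-Fejér argument [15]. What we add is their combination for the algorithm of [1]. All four lemmas that we use are proved here.

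Sections II and III recall the problem and the algorithm. Section IV states the theorem, Section V proves it, and Section VI concludes. The appendices contain the proofs of the lemmas.

## II. Problem Formulation

Let $\mathcal I=\{1,\dots,m\}$ index hidden states in $\mathbb R^p$, and let $\mathcal S=\{1,\dots,n\}$ index sensors at positions $\mathbf r_s\in\mathbb R^q$. A measurement of $\mathbf x$ from $\mathbf r$ has a symmetric $p\times p$ information matrix $Q(\mathbf r,\mathbf x)\succeq0$. A data set $\mathcal D=(\hat{\mathbf x}_i,S_i)_{i\in\mathcal I}$ lists an estimate and an information matrix for each state. Vectors carry the Euclidean norm. Symmetric matrices carry the inner product $\langle A,B\rangle=\mathrm{Tr}(AB)$ and the norm $\|\cdot\|_F$.

The decision variable $\mathbf z=(\boldsymbol\gamma,\mathbf u)$ consists of information levels $\gamma_i$ and sensor displacements $\mathbf u_s$. It ranges over
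$$\mathcal X_0=\prod_{i\in\mathcal I}[0,\tau_i]\times\prod_{s\in\mathcal S}\mathcal U_s,$$
where the $\tau_i$ are the user's thresholds and the $\mathcal U_s$ are the sets of admissible displacements. As in [1], $\mathcal X_0$ is compact and convex and contains $\mathbf 0$. The objective and the linearized constraints are
$$f(\mathbf z)=-\sum_{i\in\mathcal I}\gamma_i=\langle\mathbf c,\mathbf z\rangle,$$
$$h(\mathbf z;\mathcal D,i)=\gamma_iI-S_i-\sum_{s\in\mathcal S}\Big[Q(\mathbf r_s,\hat{\mathbf x}_i)+\sum_{j=1}^q\nabla_jQ(\mathbf r_s,\hat{\mathbf x}_i)[\mathbf u_s]_j\Big].\tag{1}$$
Here $\mathbf c$ is the constant gradient of $f$, and $\nabla_jQ$ is the derivative in the $j$-th position coordinate. The planning problem is to minimize $f$ over
$$\mathcal X=\{\mathbf z\in\mathcal X_0\mid h(\mathbf z;\mathcal D,i)\preceq0\ \text{ for all }i\in\mathcal I\},\tag{2}$$
where $\mathcal D$ is the limit of the filter described below. The set $\mathcal X$ is compact and contains $\mathbf 0$. Hence the minimum $f^*$ is attained on a nonempty set $\mathcal X^*$.

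## III. Concurrent Estimation and Sensor Planning

We consider one planning round. The positions, prior data, measurements, initial iterates, step sizes, and weight matrices $W_k$ are fixed. Only the choice of constraints is random.

### A. Distributed Information Filtering

From prior data $(\hat{\mathbf x}_i^-,S_i^-)$, with $S_i^-\succeq0$, and measurements $\mathbf y_{i,s}$, sensor $s$ forms
$$\Xi_{i,s,0}=\tfrac1nS_i^-+Q(\mathbf r_s,\hat{\mathbf x}_i^-),\qquad \boldsymbol\xi_{i,s,0}=\Xi_{i,s,0}\,\mathbf y_{i,s}.$$
At iteration $k\ge1$ it computes
$$(\Xi_{i,s,k},\boldsymbol\xi_{i,s,k})=\sum_{j\in\mathcal S}[W_k]_{sj}\,(\Xi_{i,j,k-1},\boldsymbol\xi_{i,j,k-1}),\tag{3}$$
$$\mathcal D_{s,k}=\big((n\Xi_{i,s,k})^{-1}\boldsymbol\xi_{i,s,k},\ n\Xi_{i,s,k}\big)_{i\in\mathcal I}.\tag{4}$$
As in [1], the algorithm is defined only if the inverses in (4) exist, and this is understood throughout. They exist, for instance, whenever all $S_i^-\succ0$.

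### B. Random Approximate Projections

Let $\Pi_+H$ be the symmetric matrix $H$ with its negative eigenvalues replaced by zero. The violation of constraint $i$ is
$$h_+(\mathbf z;\mathcal D,i)=\|\Pi_+h(\mathbf z;\mathcal D,i)\|_F.$$
Let $A_j(\mathcal D,i)$ be the matrix coefficient of $[\mathbf z]_j$ in the affine map (1). Where $h_+>0$, the direction $h'_+$ used in [1] has entries
$$[h'_+(\mathbf z;\mathcal D,i)]_j=\frac{\langle A_j(\mathcal D,i),\ \Pi_+h(\mathbf z;\mathcal D,i)\rangle}{h_+(\mathbf z;\mathcal D,i)}.\tag{5}$$
We write $\Pi_{\mathcal X_0}$ for the Euclidean projection onto $\mathcal X_0$.

**Algorithm 1** (from [1]). Sensor $s$ starts at $\mathbf z_{s,0}\in\mathcal X_0$. For $k=1,2,\dots$, it does the following.

1. Compute $\mathcal D_{s,k}$ by (3) and (4).
2. Set $\mathbf p_{s,k}=\sum_j[W_k]_{sj}\mathbf z_{j,k-1}$.
3. Set $\mathbf v_{s,k}=\Pi_{\mathcal X_0}(\mathbf p_{s,k}-\alpha_k\mathbf c)$.
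4. Draw $\omega_{s,k}\in\mathcal I$ and let $\rho=h_+(\mathbf v_{s,k};\mathcal D_{s,k},\omega_{s,k})$.
5. If $\rho=0$, set $\mathbf z_{s,k}=\mathbf v_{s,k}$. Otherwise let $\mathbf a=h'_+(\mathbf v_{s,k};\mathcal D_{s,k},\omega_{s,k})$ and set
$$\mathbf z_{s,k}=\Pi_{\mathcal X_0}\Big(\mathbf v_{s,k}-\frac{\rho}{\|\mathbf a\|^2}\,\mathbf a\Big).$$

The listing in [1] prints the index $s$ on the quantities being averaged. We use the neighbor's index $j$, as the text and analysis of [1] do.

## IV. Main Results

### A. Assumptions

**Assumption IV.1.** For all $s\in\mathcal S$ and $1\le j\le q$, the maps $Q(\mathbf r_s,\cdot)$ and $\nabla_jQ(\mathbf r_s,\cdot)$ are locally Lipschitz.

By the mean value inequality, this follows from the bounds on the first and second derivatives of $Q$ in [1, Assumption IV.1].

**Assumption IV.2.** The indices $\omega_{s,k}$ are i.i.d., and $\pi_i=\Pr\{\omega_{s,k}=i\}>0$ for every $i\in\mathcal I$.

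**Assumption IV.3.** Let $\mathcal E_k$ be the set of directed communication links at iteration $k$. There are $\eta\in(0,1)$ and an integer $B\ge1$ such that, for all $k\ge1$:

(a) $[W_k]_{sj}\ge\eta$ if $j=s$ or $(j,s)\in\mathcal E_k$, and $[W_k]_{sj}=0$ otherwise;

(b) $W_k$ is doubly stochastic;

(c) the graph $(\mathcal S,\mathcal E_k\cup\dots\cup\mathcal E_{k+B-1})$ is strongly connected.

The last two assumptions are Assumptions IV.2 and IV.4 of [1]. We do not impose the critical point condition [1, Assumption IV.1(d)] or the global error bound [1, Assumption IV.3].

### B. Main result

The following statement therefore contains [1, Theorem IV.5].

**Theorem IV.4** (Almost Sure Convergence with Inexact Data). *Suppose that Assumptions IV.1–IV.3 hold and that the step sizes $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Let $\{\mathbf z_{s,k}\}$ be generated by Algorithm 1. Then there is a random point $\mathbf z^*\in\mathcal X^*$ such that, almost surely,*
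$$\lim_{k\to\infty}\mathbf z_{s,k}=\mathbf z^*\quad\text{for all }s\in\mathcal S.$$

## V. Convergence of Algorithm 1

### A. Preliminary Results

The hypotheses of Theorem IV.4 are in force from now on. The four lemmas below are deterministic and are proved in Appendices A and B. The first serves both the filter and the optimization.

**Lemma V.1** (Consensus). *Let $\boldsymbol\theta_{s,k}=\sum_j[W_k]_{sj}\boldsymbol\theta_{j,k-1}+\mathbf e_{s,k}$ in a Euclidean space.*

*(a) If all $\mathbf e_{s,k}=\mathbf 0$, then the mean $\frac1n\sum_s\boldsymbol\theta_{s,k}$ does not depend on $k$, and each $\boldsymbol\theta_{s,k}$ converges to it geometrically.*

*(b) If the $\boldsymbol\theta_{s,k}$ are bounded and $\mathbf e_{s,k}\to\mathbf 0$ for all $s$, then $\boldsymbol\theta_{s,k}-\boldsymbol\theta_{j,k}\to\mathbf 0$ for all $s,j$.*

The next lemma collects what we need from the filter.

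**Lemma V.2** (Filter Errors). *The data $\mathcal D_{s,k}$ converge to a common limit $\mathcal D=(\hat{\mathbf x}_i,S_i)_{i\in\mathcal I}$. There are constants $\sigma>0$ and $L\ge1$ such that*
$$S_i\succeq\sigma I,\qquad\sum_j\|A_j(\mathcal D_{s,k},i)\|_F^2\le L^2\qquad\text{for all }i,s,k.$$
*Moreover, $\sum_k\varepsilon_k^2<\infty$, where*
$$\varepsilon_k=\max_{s,i}\ \max_{\mathbf z\in\mathcal X_0}\big|h_+(\mathbf z;\mathcal D_{s,k},i)-h_+(\mathbf z;\mathcal D,i)\big|.$$

Define the largest true violation and the penalized optimality gap by
$$G(\mathbf z)=\max_{i\in\mathcal I}h_+(\mathbf z;\mathcal D,i),\qquad\Phi(\mathbf z)=f(\mathbf z)-f^*+MG(\mathbf z),$$
where $M=1+|f^*|/\sigma$. Both functions are continuous.

**Lemma V.3** (Exact Penalty). *For $\mathbf z\in\mathcal X_0$ we have $\Phi(\mathbf z)\ge0$, with equality only if $\mathbf z\in\mathcal X^*$.*

Finally, denote the sampled and the largest true violation at $\mathbf v_{s,k}$ by
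$$g_{s,k}=h_+(\mathbf v_{s,k};\mathcal D,\omega_{s,k}),\qquad G_{s,k}=G(\mathbf v_{s,k}).$$

**Lemma V.4** (One Iteration). *For every realization of the indices, all $s$ and $k$, and all $\mathbf z\in\mathcal X^*$,*
$$\|\mathbf z_{s,k}-\mathbf z\|^2\le\|\mathbf p_{s,k}-\mathbf z\|^2-2\alpha_k\big(f(\mathbf v_{s,k})-f^*\big)-\frac{g_{s,k}^2}{2L^2}+5\varepsilon_k^2,\tag{6}$$
$$\|\mathbf z_{s,k}-\mathbf v_{s,k}\|\le G_{s,k}+\varepsilon_k.\tag{7}$$

### B. Proof of Theorem IV.4

Let $V_k(\mathbf z)=\sum_s\|\mathbf z_{s,k}-\mathbf z\|^2$. Convexity of the squared norm and double stochasticity give $\sum_s\|\mathbf p_{s,k}-\mathbf z\|^2\le V_{k-1}(\mathbf z)$. Sum (6) over $s$ and substitute $f-f^*=\Phi-MG$. For every realization and every $\mathbf z\in\mathcal X^*$, we obtain
$$V_k(\mathbf z)+2\alpha_k\sum_s\Phi(\mathbf v_{s,k})+\frac1{2L^2}\sum_sg_{s,k}^2\ \le\ V_{k-1}(\mathbf z)+b_k,\tag{8}$$
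where
$$b_k=2M\alpha_k\sum_sG_{s,k}+5n\varepsilon_k^2.$$
Every term in (8) is nonnegative and bounded.

*Step 1: The errors $b_k$ are a.s. summable.* Put $\mu=\min_i\pi_i/(4L^2)$. The point $\mathbf v_{s,k}$ depends only on indices drawn before iteration $k$, so it is independent of $\omega_{s,k}$. Hence
$$\mathsf E[g_{s,k}^2]=\sum_i\pi_i\,\mathsf E\big[h_+^2(\mathbf v_{s,k};\mathcal D,i)\big]\ge4L^2\mu\,\mathsf E[G_{s,k}^2].$$
Fix one $\mathbf z\in\mathcal X^*$, take expectations in (8), and drop the terms containing $\Phi$. Since $2M\alpha_kG_{s,k}\le\mu G_{s,k}^2+M^2\alpha_k^2/\mu$, we get
$$\mu\sum_s\mathsf E[G_{s,k}^2]\le\mathsf E[V_{k-1}(\mathbf z)]-\mathsf E[V_k(\mathbf z)]+\frac{nM^2}{\mu}\alpha_k^2+5n\varepsilon_k^2.$$
Summing over $k$ shows that $\sum_{k,s}G_{s,k}^2$ has finite expectation, so it is finite a.s. For the rest of the proof, fix a realization on which it is finite. Then $G_{s,k}\to0$, and $\sum_kb_k<\infty$ by the Cauchy–Schwarz inequality.

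*Step 2: The sensors agree.* By (7), $\mathbf z_{s,k}-\mathbf v_{s,k}\to\mathbf 0$. Since $\mathbf p_{s,k}\in\mathcal X_0$ and $\Pi_{\mathcal X_0}$ is nonexpansive, $\|\mathbf v_{s,k}-\mathbf p_{s,k}\|\le\alpha_k\|\mathbf c\|\to0$. Lemma V.1(b), with $\mathbf e_{s,k}=\mathbf z_{s,k}-\mathbf p_{s,k}$, gives $\mathbf z_{s,k}-\mathbf z_{1,k}\to\mathbf 0$. Therefore
$$\mathbf z_{s,k}-\mathbf v_{1,k}\to\mathbf 0\quad\text{for all }s\in\mathcal S.\tag{9}$$

*Step 3: They converge to an optimal point.* Summing (8) over $k$ gives $\sum_k\alpha_k\Phi(\mathbf v_{1,k})<\infty$. Because $\sum_k\alpha_k=\infty$, we have $\liminf_k\Phi(\mathbf v_{1,k})=0$. By compactness, a subsequence $\mathbf v_{1,k_j}$ converges to a point $\mathbf z^*\in\mathcal X_0$ with $\Phi(\mathbf z^*)=0$. Lemma V.3 gives $\mathbf z^*\in\mathcal X^*$, and (9) gives $V_{k_j}(\mathbf z^*)\to0$.

On our realization, (8) holds for every optimal point, and in particular for $\mathbf z^*$. Thus, for every $j$,
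$$\limsup_{k\to\infty}V_k(\mathbf z^*)\le V_{k_j}(\mathbf z^*)+\sum_{k>k_j}b_k.$$
The right side tends to zero as $j\to\infty$. Hence $\mathbf z_{s,k}\to\mathbf z^*$ for all $s$. As an a.s. limit of random vectors, $\mathbf z^*$ is measurable. ∎

## VI. Conclusion

We derived the convergence theorem of [1] from the single pathwise inequality (8), without its error bound and critical point hypotheses. The filter's disagreement contributes only the term $5n\varepsilon_k^2$, so the discontinuity of the feasibility direction plays no role. The argument uses the fact that all sensors share one objective and sample from the same list of constraints, as they do in [1]. It does not cover the private constraints allowed, for exact data, in [6]–[8].

## Appendix A: Proof of Lemmas V.1 and V.2

*Proof of Lemma V.1.* Fix $k\ge0$, and let $T=nB$ and $P=W_{k+T}\cdots W_{k+1}$. For $\ell\ge k$, consider the set of $s$ with $[W_\ell\cdots W_{k+1}]_{s1}>0$. It equals $\{1\}$ at $\ell=k$, and it never shrinks because the diagonal weights are positive. Until it equals $\mathcal S$, it gains an element every $B$ iterations, since some link leaves it during that time. So the first column of $P$ is positive. By Assumption IV.3(a), its entries are then at least $\eta^T$. Consequently
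$$\sum_jP_{sj}\boldsymbol\theta_{j,k}=\eta^T\boldsymbol\theta_{1,k}+(1-\eta^T)\mathbf w_s,$$
with $\mathbf w_s$ in the convex hull of the points $\boldsymbol\theta_{j,k}$.

Let $\Delta_k=\max_{s,j}\|\boldsymbol\theta_{s,k}-\boldsymbol\theta_{j,k}\|$ be the diameter of that hull. Averaging does not increase the largest norm of a perturbation, so
$$\Delta_{k+T}\le(1-\eta^T)\Delta_k+2\sum_{\ell=k+1}^{k+T}\max_s\|\mathbf e_{s,\ell}\|.$$
In case (a), $\Delta_k$ decays geometrically. The mean is constant by column stochasticity, and it lies within $\Delta_k$ of each $\boldsymbol\theta_{s,k}$. In case (b), the finite number $\Delta=\limsup_k\Delta_k$ satisfies $\Delta\le(1-\eta^T)\Delta$, so it is zero. ∎

We will use the following identity for symmetric $H$:
$$\|\Pi_+H\|_F=\max\{\langle Y,H\rangle\mid Y\succeq0,\ \|Y\|_F\le1\}.\tag{10}$$
Indeed, $H\preceq\Pi_+H$ gives $\langle Y,H\rangle\le\langle Y,\Pi_+H\rangle\le\|\Pi_+H\|_F$. Equality holds at $Y=\Pi_+H/\|\Pi_+H\|_F$, or at $Y=0$ if $\Pi_+H=0$. In particular, $H\mapsto\|\Pi_+H\|_F$ is 1-Lipschitz.

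*Proof of Lemma V.2.* By Lemma V.1(a), the pairs (3) converge geometrically to their network means. The matrices $\Xi_{i,s,1}$ are positive semidefinite and invertible, so
$$S_i=\lim_kn\Xi_{i,s,k}=\sum_j\Xi_{i,j,1}\succ0.$$
This gives $\sigma$. Matrix inversion is smooth near $S_i$, so the data (4) converge geometrically to a common limit $\mathcal D$.

By Assumption IV.1, the constant term and the coefficients $A_j$ of $h(\cdot\,;\mathcal D_{s,k},i)$ then converge geometrically to those of $h(\cdot\,;\mathcal D,i)$. They are therefore bounded, which gives $L$. Since $\mathcal X_0$ is bounded and $\|\Pi_+\cdot\|_F$ is 1-Lipschitz, $\varepsilon_k$ decays geometrically. ∎

## Appendix B: Proof of Lemmas V.3 and V.4

*Proof of Lemma V.3.* For every $i$ we have $h(\mathbf z;\mathcal D,i)\preceq G(\mathbf z)I$. Since $Q\succeq0$, we also have $h(\mathbf 0;\mathcal D,i)\preceq-\sigma I$. Let $t=\sigma/(\sigma+G(\mathbf z))\in(0,1]$. Then $t\mathbf z\in\mathcal X_0$ and, because $h$ is affine,
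$$h(t\mathbf z;\mathcal D,i)\preceq\big(tG(\mathbf z)-(1-t)\sigma\big)I=0.$$
So $t\mathbf z$ is feasible and $f^*\le tf(\mathbf z)$. This gives
$$f(\mathbf z)\ge f^*\big(1+G(\mathbf z)/\sigma\big)\ge f^*-(M-1)G(\mathbf z),$$
that is, $\Phi(\mathbf z)\ge G(\mathbf z)\ge0$. If $\Phi(\mathbf z)=0$, then $G(\mathbf z)=0$, so $\mathbf z\in\mathcal X$ and $f(\mathbf z)=f^*$. ∎

*Proof of Lemma V.4.* We drop the subscripts $s,k$ and write $\mathbf z^+=\mathbf z_{s,k}$ and $H(\cdot)=h(\cdot\,;\mathcal D_{s,k},\omega_{s,k})$.

The projection in line 3 of Algorithm 1 satisfies $\langle\mathbf p-\alpha\mathbf c-\mathbf v,\ \mathbf z-\mathbf v\rangle\le0$. Hence
$$\|\mathbf p-\mathbf z\|^2\ge\|\mathbf v-\mathbf z\|^2+2\langle\mathbf p-\mathbf v,\mathbf v-\mathbf z\rangle\ge\|\mathbf v-\mathbf z\|^2+2\alpha\big(f(\mathbf v)-f^*\big).$$
It therefore suffices to prove (7) and
$$\|\mathbf z^+-\mathbf z\|^2\le\|\mathbf v-\mathbf z\|^2-\frac{g^2}{2L^2}+5\varepsilon^2.\tag{11}$$
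Recall that $\rho=\|\Pi_+H(\mathbf v)\|_F$. The definition of $\varepsilon$ and the feasibility of $\mathbf z$ give
$$|\rho-g|\le\varepsilon,\qquad\|\Pi_+H(\mathbf z)\|_F\le\varepsilon.\tag{12}$$

If $\rho=0$, then $\mathbf z^+=\mathbf v$ and $g\le\varepsilon$. Both claims follow, since $L\ge1$.

Suppose that $\rho>0$, and let $Y=\Pi_+H(\mathbf v)/\rho$, so that $Y\succeq0$ and $\|Y\|_F=1$. By (5), $\mathbf a$ is the gradient of the affine function $\langle Y,H(\cdot)\rangle$. Its entry for the variable $\gamma_\omega$ is $\mathrm{Tr}\,Y\ge\|Y\|_F=1$. Together with Lemma V.2 and the Cauchy–Schwarz inequality, this shows that
$$1\le\|\mathbf a\|\le L.\tag{13}$$
Nonexpansiveness of $\Pi_{\mathcal X_0}$ now gives $\|\mathbf z^+-\mathbf v\|\le\rho/\|\mathbf a\|\le g+\varepsilon$, which proves (7).

By (10) and (12),
$$\langle\mathbf a,\mathbf v-\mathbf z\rangle=\langle Y,H(\mathbf v)\rangle-\langle Y,H(\mathbf z)\rangle\ge\rho-\varepsilon.$$
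Using nonexpansiveness again and expanding the square, we get
$$\|\mathbf z^+-\mathbf z\|^2\le\|\mathbf v-\mathbf z\|^2-\frac{2\rho(\rho-\varepsilon)-\rho^2}{\|\mathbf a\|^2}=\|\mathbf v-\mathbf z\|^2-\frac{(\rho-\varepsilon)^2-\varepsilon^2}{\|\mathbf a\|^2}.$$
Finally, $0\le g\le(\rho-\varepsilon)+2\varepsilon$ implies $g^2\le2(\rho-\varepsilon)^2+8\varepsilon^2$. The last numerator is thus at least $g^2/2-5\varepsilon^2$, and (11) follows from (13). ∎

## References

[1] C. Freundlich, S. Lee, and M. M. Zavlanos, "Distributed active state estimation with user-specified accuracy," arXiv:1706.01576, 2017.

[2] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, 1969.

[3] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001.

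[4] G. Calafiore and B. T. Polyak, "Stochastic algorithms for exact and approximate feasibility of robust LMIs," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[5] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, pp. 225–253, 2011.

[6] S. Lee and M. M. Zavlanos, "Approximate projection methods for decentralized optimization with functional constraints," arXiv:1509.08007, 2015.

[7] K. You, R. Tempo, and P. Xie, "Distributed algorithms for robust convex optimization via the scenario approach," arXiv:1607.05507, 2016.

[8] P. Xie, K. You, S. Song, and C. Wu, "Distributed random-fixed projected algorithm for constrained optimization over digraphs," arXiv:1701.05986, 2017.

[9] V. S. Mai, R. J. La, T. Zhang, and A. Battou, "Distributed optimization with global constraints using noisy measurements," arXiv:2106.07703, 2021.

[10] A. Chakraborty and A. Nedić, "Randomized feasibility methods for constrained optimization with adaptive step sizes," arXiv:2601.20076, 2026.

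[11] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Math. Program.*, vol. 81, 1998.

[12] S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, vol. 13, 1975.

[13] D. P. Bertsekas, "Incremental proximal methods for large scale convex optimization," *Math. Program.*, vol. 129, pp. 163–195, 2011.

[14] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[15] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001.
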